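# Smooth Routing Beyond Trees: A Treewidth Dichotomy for Consistent Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fluschnik, Pucic, and Renken ask how early an evacuation along fixed routes must begin when junctions have limited room, narrow streets carry one direction at a time, and connections fail. They show that the exact answer is NP-hard to compute even on paths and stars. We determine on which minor-closed classes of networks it can be approximated within a logarithmic factor.

Our objective is the *horizon*, the required lead time plus the lifetime of the network. We consider *consistent* routes, meaning that any two routes that meet do so in a common subpath. This covers all routes in trees and unique fastest routes in undirected networks.

On networks of bounded treewidth, we approximate the optimal horizon OPT within a factor of $O(\log \mathrm{OPT})$, for arbitrary capacities and traversal times. On planar networks, a factor of $\mathrm{OPT}^{1/60}$ is impossible unless P = NP, even with maximum degree four, unit capacities, and unique fastest routes. Hence, if P ≠ NP, a minor-closed class admits a logarithmic approximation for consistent routes exactly when it excludes a planar graph. Without consistency, polynomial inapproximability holds already at pathwidth three.

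## 1 Introduction

When a flood or a fire is forecast, an authority with prepared evacuation routes must decide when to send each vehicle. Vehicles cannot pass each other on a narrow street, and only a few of them can wait at a junction. Fluschnik, Pucic, and Renken [6] model this task as *Smooth Routing in Decaying Graphs*. They prove NP-hardness on paths, stars, and trees. They also compute the latest possible start of the evacuation by integer programming, including for shortest routes in street networks, and report that instances slightly larger than theirs were out of reach.

This leaves open whether provably good schedules can be computed efficiently, and on which networks. We show that, for consistent routes, the answer is governed by treewidth.

**Model and central optimization problem.** We use the model of [6]. A *decaying graph* is a mixed graph $G$ in which two adjacent vertices are joined by an undirected edge, by one arc, or by two antiparallel arcs. Edges and arcs are called *connections*. The graph has a lifetime $\tau\in\mathbb N$, and each vertex $v$ has an integer capacity $c(v)\ge1$. Each connection $e$ has a traversal time $\theta(e)\in\{0,\dots,\tau-1\}$ and a deadline $d(e)\in\{1,\dots,\tau\}$. An instance also contains a multiset $\mathcal P$ of *routes*, which are directed simple paths with at least one connection.

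A *schedule* gives each route $P=(e_1,\dots,e_r)$ positive integer departure times with $\pi(P,e_i)+\theta(e_i)\le\pi(P,e_{i+1})$. A route occupies an inner vertex from its arrival to its departure, both inclusive. It occupies its source only when it departs, and its sink only when it arrives. The schedule is *smooth* if the following hold.

- **(S1)** Routes using a connection in the same direction depart on it at different times.
- **(S2)** Routes using an undirected edge $e$ in opposite directions depart on it at least $\max\{1,\theta(e)\}$ steps apart.
- **(S3)** At no time is a vertex $v$ occupied by more than $c(v)$ routes.

A schedule has *lead time* $\delta\ge0$ if $\pi(P,e)+\theta(e)\le d(e)+\delta$ for every route $P$ and every connection $e$ of $P$. Let $d^*$ be the least lead time of a smooth schedule. The decision problem of [6] asks whether $d^*=0$, and their integer program minimizes the lead time. Since the decision problem is NP-hard, $d^*$ itself has no multiplicative approximation unless P = NP. We therefore minimize the *horizon* $\tau+\delta$, the time from the start of the evacuation to the end of the network's lifetime, and write
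$$\mathrm{OPT}=\tau+d^*.$$

Let $\mathcal U(G)$ be the underlying undirected simple graph. The routes are *consistent* if, whenever two of them both contain vertices $u$ and $v$, they have the same subpath between $u$ and $v$ in $\mathcal U(G)$, possibly traversed in opposite directions. Routes in a tree are always consistent. So are routes in an undirected network if each is the unique fastest path between its ends.

**Our contributions.** Table 1 summarizes our results.

| underlying graph | routes | approximation of the horizon |
|---|---|---|
| tree | arbitrary | factor $O(\log\mathrm{OPT})$ (Thm. 1) |
| bounded treewidth | consistent | factor $O(\log\mathrm{OPT})$ (Thm. 1) |
| planar, maximum degree 4 | unique fastest | no factor $\mathrm{OPT}^{1/60}$ (Thm. 2) |
| pathwidth 3 | arbitrary | no factor $\mathrm{OPT}^{1/7}$ (Thm. 3) |

*Table 1: Polynomial-time approximability. The lower bounds assume P ≠ NP.*

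The ratio of our algorithm does not depend on the size of the network, and its schedules never let a route wait after it has started. On a feasible instance with consistent routes and bounded treewidth, it needs lead time $O(\tau\log(2\tau))$.

The planar lower bound concerns the kind of input used in the experiments of [6], namely fastest routes in a street-like network with small capacities. It holds for all smooth schedules, including those that wait.

A minor-closed class has bounded treewidth if and only if it excludes a planar graph [14]. Theorems 1 and 2 therefore give our main result.

**Corollary 1.** *Let $\mathcal C$ be a minor-closed graph class, and consider the instances with consistent routes and $\mathcal U(G)\in\mathcal C$.*

1. *If $\mathcal C$ excludes a planar graph, then the horizon can be approximated within a factor of $O(\log(2\,\mathrm{OPT}))$ in polynomial time.*
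2. *Otherwise, it cannot be approximated within a factor of $\mathrm{OPT}^{1/60}$ in polynomial time, unless P = NP.*

The same boundary holds unconditionally for the classical lower bound "congestion plus dilation". In the first case, the shortest smooth schedule exceeds it by at most a logarithmic factor. In the second case, the factor can be polynomial.

**Related work.** We know of no earlier approximation guarantee for smooth routing. The exact complexity of the related temporally disjoint paths problem is studied in [8, 9].

Leighton, Maggs, and Rao [10] schedule packets in time linear in congestion plus dilation, and Peis and Wiese [13] allow transit times. Neither model has constraint (S2). Disser, Klimm, and Lübbecke [5] study such a constraint on a path without vertex capacities.

Busch et al. [2] study direct routing, where waiting is forbidden. They give greedy algorithms that are near-optimal on trees, and prove inapproximability by a reduction from coloring. Our greedy choice of start times follows theirs.

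Separating opposite traffic is an orientation problem. Medvedovsky et al. [12] orient an $n$-vertex tree so as to serve an $\Omega(1/\log n)$ fraction of given requests. Gamzu and Medina [7] serve an $\Omega(1/(k\log n))$ fraction at treewidth $k$. Our Lemma 3 uses the same separator recursion, and Observation 2(ii) parallels the local-to-global lemma of [7]. The new step is to remove the dependence on $n$. Our decomposition for this purpose is inspired by tree-partitions and clustered colorings [4, 11].

Gamzu and Medina also encode a graph by letting two crossing paths share an edge in opposite directions, and we use this gadget. In our setting, however, the two routes can use the edge at different times, they may wait, and they must remain fastest paths. Our way of overcoming this is inspired by Tomon's triangle-free intersection graphs of lines in $\mathbb R^3$ with polynomial chromatic number [15], with time as the third dimension.

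## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Paths, neighborhoods, and components refer to $\mathcal U(G)$. Let $\mathcal P(v)$ be the multiset of routes containing $v$. We use the following parameters.

- The *edge load* $\Delta$ is the largest number of routes using one edge of $\mathcal U(G)$.
- The *congestion* is $C=\max\{\Delta,\ \max_v\lceil|\mathcal P(v)|/c(v)\rceil\}$.
- The *dilation* $D$ is one plus the largest total traversal time of a route.

The *makespan* of a schedule is its latest arrival time. A schedule of makespan $T$ has lead time $T$, and a schedule with lead time $\delta$ has makespan at most $\tau+\delta$. From (S1) and (S3) we get the following.

**Observation 1.** *Every smooth schedule has makespan at least $\max\{C/2,D\}$. Hence $\Delta\le C\le2\,\mathrm{OPT}$ and $D\le\mathrm{OPT}$.*

Two routes are *opposed* if they traverse some edge of $\mathcal U(G)$ in opposite directions. Two consistent routes that meet do so in a single subpath, which gives the next observation.

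**Observation 2.** *Let the routes be consistent.*

*(i) At most $\Delta$ routes contain two given distinct vertices.*

*(ii) Two opposed routes traverse all their common edges in opposite directions. At each common vertex, there is an edge by which one of them enters and the other leaves.*

We need three standard facts on treewidth (see, e.g., [3]). For fixed $k$, all objects below can be computed in polynomial time from a tree decomposition [1].

**Fact 1.** *Every graph of treewidth at most $k$ has the following properties.*

- *(T1) There is a linear order $\prec$ on the vertices with $|\mathrm{back}(v)|\le k$ for all $v$. Here $\mathrm{back}(v)$ consists of the vertices $u\prec v$ that are joined to $v$ by a path whose inner vertices all come after $v$.*
- *(T2) For every vertex set $X$, the edges can be partitioned into $E_1,E_2$ such that at most $k+1$ vertices are incident with both sets, and each set is incident with at most $\frac23|X|+k+1$ vertices of $X$.*
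- *(T3) Every nonempty vertex set $Y$ is contained in a set $X$ with $|X|\le(2k+2)|Y|$ such that every component left after deleting $X$ has at most $2k+2$ neighbors.*

Here (T1) is an elimination order and (T2) is a balanced separation. For (T3), choose a bag for each vertex of $Y$ and close the chosen bags under lowest common ancestors.

Zuckerman [16] proved that, for every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within $n^{1-\varepsilon}$. We use the following consequence.

**Fact 2.** *Unless P = NP, no polynomial-time algorithm distinguishes $n$-vertex graphs $H$ with $\chi(H)\le n^{0.01}$ from those with $\chi(H)\ge n^{0.99}$.*

## 3 Approximability

We treat bounded treewidth in Section 3.1, planar graphs in Section 3.2, and inconsistent routes in Section 3.3.

### 3.1 On graphs of bounded treewidth

**Theorem 1.** *Fix $k\ge1$. Given an instance with consistent routes in which $\mathcal U(G)$ has treewidth at most $k$, one can compute in polynomial time a smooth schedule without waiting whose makespan is at most*
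$$2^{O(k^2)}\,(C+D)\log(2\Delta).$$
*In particular, the horizon can be approximated within a factor of $2^{O(k^2)}\log(2\Delta)$, where $\Delta\le2\,\mathrm{OPT}$.*

We first show that routes of which no two are opposed can be scheduled in time $O(k^2C+D)$. We then split the routes into few such classes. Throughout this section, the instance is as in Theorem 1.

#### 3.1.1 Without opposed routes

Fix an order $\prec$ as in (T1). The *apex* of a route is its $\prec$-smallest vertex. A vertex of large capacity may lie on many routes, but it is then the apex of all but a few of them.

**Lemma 1.** *Among any $N$ routes, at most $2k(k+1)\Delta N$ pairs share a vertex that is the apex of neither.*

*Proof.* Suppose that a route contains $v$ but has a different apex. Walk along it from $v$ towards the apex. The first vertex $u\prec v$ that we meet lies in $\mathrm{back}(v)$. By Observation 2(i), there are thus at most $k\Delta$ such routes for each $v$.

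Delete from each of the $N$ routes its own apex. This leaves at most $2N$ paths, which we call *arms*, and every vertex lies on at most $k\Delta$ arms.

Let arms $A$ and $B$ intersect, where $\min A\preceq\min B=v$. If $v\notin A$, walk from $v$ along $B$ to a common vertex, and then along $A$ towards $\min A$. The first vertex $u\prec v$ on this walk lies on $A$ and in $\mathrm{back}(v)$. So in either case $A$ meets $\{v\}\cup\mathrm{back}(v)$. For each $B$ there are at most $(k+1)k\Delta$ such arms $A$. ∎

**Lemma 2.** *Any family of routes of which no two are opposed has a smooth schedule without waiting and with makespan at most $10k^2C+D$. It can be computed in polynomial time.*

*Proof.* For every $v$, split $\mathcal P(v)$ into at most $c(v)$ *groups* of size at most $C$. Call two routes *linked* if they share a vertex that is the apex of neither, or if they lie in a common group at the apex of one of them.

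Routes in a common group at any vertex are linked. Routes sharing an edge are also linked, since the $\prec$-larger end of that edge is the apex of neither.

By Lemma 1, any $N$ routes span at most $(2k(k+1)\Delta+C)N\le5k^2CN$ links. By repeatedly removing a route with the fewest links, we obtain an order in which every route is linked to at most $10k^2C$ earlier ones.

Two linked routes meet in a single vertex or in a subpath that they traverse in the same direction. If neither waits, the difference of their arrival times is the same at all common vertices. So there is only one difference of start times for which they are ever at the same vertex simultaneously. We greedily choose start times in $[10k^2C+1]$ that avoid this difference for all linked pairs.

Now (S1) holds because routes sharing an edge are linked, and (S2) is vacuous. At any time, $v$ is occupied by at most one route from each of its groups, which gives (S3). ∎

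#### 3.1.2 Separating opposed routes

A coloring of routes is *proper* if opposed routes receive different colors.

**Proposition 1.** *A proper coloring with $2^{O(k^2)}\log(2\Delta)$ colors can be computed in polynomial time.*

We begin with the routes that meet a given set of vertices.

**Lemma 3.** *For every nonempty vertex set $X$, the routes meeting $X$ can be properly colored with $O(k\log(2|X|\Delta))$ colors in polynomial time.*

*Proof.* First consider the routes through one vertex $x$. Call two edges at $x$ adjacent if they are consecutive on some route. Each edge is adjacent to at most $\Delta$ others. We can therefore label the edges at $x$ with bit strings of length $\lceil\log_2(\Delta+1)\rceil$ so that adjacent edges get different labels.

Suppose that a route enters $x$ by $e$ and leaves by $f$. Color it with a position at which the labels of $e$ and $f$ differ, together with the bit of $e$ at that position. Use one more color for the routes starting at $x$ and one for those ending at $x$. By Observation 2(ii), this *local coloring at $x$* is proper. It has $O(\log(2\Delta))$ colors.

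For general $X$, we maintain a partition of the edges into *blocks* such that every uncolored route lies within one block. Initially there is one block. In each round, consider every block that is incident with $\mu\ge6(k+1)$ vertices of $X$. Apply (T2) to these $\mu$ vertices, split the block along $E_1,E_2$, and number the at most $k+1$ vertices incident with both $E_1$ and $E_2$.

An uncolored route of the block that uses both sets changes sides at some numbered vertex $z$. Color it with the round, the number of $z$, and the side from which it enters $z$. Two routes with the same color either lie in different blocks and share no edge, or change sides at the same vertex in the same direction. By Observation 2(ii), they are not opposed.

Each new block is incident with at most $5\mu/6$ vertices of $X$. After $O(\log(2|X|))$ rounds, every block is incident with fewer than $6(k+1)$ vertices of $X$. Number these within each block. For each remaining route, choose a vertex $x\in X$ on it. Give the route a new color consisting of the number of $x$ in its block and its local color at $x$. ∎

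Next we cut the graph into sets $X_U$ of size $O(k^3\Delta)$ and apply Lemma 3 to each of them. The main work is to let these sets share a bounded number of palettes.

**Construction 1.** Let $b=2k+2$. We build a rooted forest of connected vertex sets, called *parts*. Each part $U$ satisfies $|N(U)|\le b$ and has a nonempty subset $X_U$. The roots are the components of the graph. The children of $U$ are the components of the subgraph induced by $U\setminus X_U$. We write $U^-$ for the parent of $U$.

A route *belongs to* $U$ if it lies within $U$ and meets $X_U$.

We choose the sets $X_U$ from the top down. Let $\mathcal A(U)$ be the set of proper ancestors $U'$ of $U$ with $X_{U'}\cap N(U)\neq\emptyset$. A route is *stray at* $U$ if it meets $U$ and belongs to a proper ancestor of $U$ outside $\mathcal A(U)$. Let $Y$ consist of

- the set $N(U)$,
- both ends of every route that is stray at $U$, and
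- one arbitrary vertex of $U$.

Obtain $X\supseteq Y$ from (T3), and set $X_U=X\cap U$. ⋄

Since $N(U)\subseteq X$, the children of $U$ are components of the graph after deleting $X$. So they indeed have at most $b$ neighbors. The sets $X_U$ partition the vertices, and every route belongs to exactly one part. If two parts intersect, then one is an ancestor of the other. Every vertex of $N(U)$ lies in $X_{U'}$ for a proper ancestor $U'$, and $|\mathcal A(U)|\le b$.

Set $\mathcal B(U)=\{U^-\}\cup\mathcal A(U^-)$, or $\mathcal B(U)=\emptyset$ if $U$ is a root.

**Lemma 4.** *For every part $U$, the following hold.*

*(i) $|X_U|=O(k^3\Delta)$.*

*(ii) If a route has an end in $U$ and belongs to a proper ancestor of $U$, then it belongs to a part in $\mathcal B(U)$.*

*Proof.* (i) Let $P$ be stray at $U$. It meets $U$ without lying within $U$, so it contains some $y\in N(U)$. Let $U'\in\mathcal A(U)$ be the part with $y\in X_{U'}$. As $P$ meets $X_{U'}$ but does not belong to $U'$, it contains some $z\in N(U')$. There are at most $b^2$ choices for $(y,z)$. By Observation 2(i), at most $b^2\Delta$ routes are stray at $U$. Thus $|X_U|\le b(b+2b^2\Delta+1)$.

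(ii) Otherwise the route is stray at $U^-$. Then its ends in $U^-$ lie in $X_{U^-}$, and hence not in $U$. ∎

It remains to control the routes that *pass* a part, meaning that they meet it but have no end in it. They may belong to many different ancestors. We compare their directions with a few reference routes.

Fix a linear order on $\mathcal P$. A part *contains* an edge if it contains both its ends. Suppose that some route through an edge $e$ passes some part containing $e$. Let $U_e$ be the highest part that contains $e$ and is passed by a route through $e$. Let $R_e$ be the first route through $e$ that passes $U_e$. We call $(U_e,R_e)$ the *guide* of $e$. For a part $U$, define
$$\Gamma(U)=\{(U_e,R_e): e\text{ has a guide and }e\subseteq U\subseteq U_e\}.$$

**Lemma 5.** *For every part $U$, we have $|\Gamma(U)|\le b^2$.*

*Proof.* Let $e\subseteq U\subseteq U_e$. The route $R_e$ has no end in $U$. So it has a subpath through $e$ with both ends in $N(U)$ and all inner vertices in $U$. By consistency, this subpath is determined by its two ends. It thus suffices to show that two edges $e,f$ giving the same subpath have the same guide.

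The route $R_e$ contains $f$ and passes $U_e\supseteq f$. Hence $U_f\supseteq U_e$, and by symmetry $U_e=U_f$. Now $R_e$ and $R_f$ both contain both edges and pass this part. As each was chosen first in the order, $R_e=R_f$. ∎

*Proof of Proposition 1.* We process the parts from the top down and make two choices for each part $U$.

First, we give the guides in $\Gamma(U)$ distinct numbers from $[b^2]$, such that a guide that is also in $\Gamma(U^-)$ keeps its number. This is possible by Lemma 5.

Second, we choose a positive integer $\mathrm{pal}(U)$ that differs from $\mathrm{pal}(U')$ for all $U'$ in
$$\mathcal B(U)\ \cup\bigcup_{(U_e,R_e)\in\Gamma(U)}\bigl(\{U_e^-\}\cup\mathcal B(U_e^-)\bigr).\tag{1}$$
No route passes a root, so $U_e^-$ exists. The set (1) consists of $O(k^3)$ proper ancestors of $U$. Hence $O(k^3)$ values suffice.

A route $P$ belonging to $U$ receives a color with three entries:

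1. the value $\mathrm{pal}(U)$;
2. the set of numbers of those guides $(U_e,R_e)\in\Gamma(U)$ for which $P$ is opposed to $R_e$;
3. its color from Lemma 3 applied to $X_U$.

By Lemma 4(i), this uses $O(k^3)\cdot2^{b^2}\cdot O(k\log(2k\Delta))=2^{O(k^2)}\log(2\Delta)$ colors.

Let $P$ and $Q$ traverse an edge $e$ in opposite directions, and let them belong to $U_P$ and $U_Q$. Both parts contain $e$, so we may assume $U_P\supseteq U_Q$. If $U_P=U_Q$, then the third entries differ. So assume that $U_P\supsetneq U_Q$ and that the first entries agree. Then $U_P$ is not in the set (1) for $U=U_Q$.

In particular $U_P\notin\mathcal B(U_Q)$, so $P$ passes $U_Q$ by Lemma 4(ii). Thus $e$ has a guide, and this guide lies in $\Gamma(U_Q)$.

We claim that $U_e\supseteq U_P$. Otherwise $U_P$ is a proper ancestor of $U_e$. Since $U_P$ is not in (1), it differs from $U_e^-$, so it is a proper ancestor of $U_e^-$. By the choice of $U_e$, the route $P$ does not pass $U_e^-$, and hence has an end there. Lemma 4(ii) now gives $U_P\in\mathcal B(U_e^-)$. This is a contradiction, because $U_P$ is not in (1).

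By the claim, the guide of $e$ lies in $\Gamma(U)$ for every part $U$ with $U_Q\subseteq U\subseteq U_P$. It therefore has the same number at $U_P$ and at $U_Q$. The route $R_e$ contains $e$, so by Observation 2(ii) it is opposed to exactly one of $P$ and $Q$. Hence the second entries differ.

There are at most as many parts as vertices, and all steps take polynomial time. ∎

*Proof of Theorem 1.* Color the routes by Proposition 1. Schedule the color classes by Lemma 2 in consecutive disjoint time intervals of length $10k^2C+D$. Each class has arrived before the next one starts, so the combined schedule is smooth. Its makespan $T$ is as claimed. The horizon is at most $\tau+T$, and the ratio follows from Observation 1. ∎

### 3.2 On planar graphs

**Theorem 2.** *Consider instances in which $G$ is an undirected planar graph of maximum degree four, all traversal times are positive, all capacities are one, all deadlines equal $\tau$, and every route is the unique fastest path between its ends.*

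*(i) Unless P = NP, no polynomial-time algorithm distinguishes such instances with $d^*=0$ from those with $d^*>\tau^{1+1/60}$. This holds even if all numbers are encoded in unary.*

*(ii) There are such instances with arbitrarily large $C+D$ in which every smooth schedule has makespan at least $(C+D)^{1+1/60}$.*

We reduce from coloring a graph $H$ with $n$ vertices and at least one edge. A natural attempt uses one convoy for each vertex of $H$, such that adjacent convoys meet head-on when they start simultaneously. But if three routes meet pairwise in this way, one of them can be shortened by switching to the other two.

We therefore represent a vertex of $H$ by many parallel curves of one slope. Along each of many vertical columns, just one pair of adjacent slopes meets head-on. These pairs are distributed pseudorandomly over the columns. As a result, a schedule that avoids all actual conflicts nearly avoids, at some column, the conflicts of all edges of $H$ at once. This yields a coloring of $H$.

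#### 3.2.1 From schedules to colorings

**Observation 3.** *Let $B$ be a finite set, and let $S_s\subseteq B$ have size at least $\sigma>0$ for every $s\in V(H)$. If the sets of adjacent vertices are disjoint, then $\chi(H)\le(1+\ln n)|B|/\sigma$.*

*Proof.* For each $z\in B$, the set $\{s:z\in S_s\}$ is independent. By averaging, one of these sets contains at least a $\sigma/|B|$ fraction of the uncolored vertices. Use it as a color class and repeat. ∎

Small capacities prevent most of a convoy from waiting long. Given an even number $L$, call a route *punctual* in a schedule if it waits at most $L/2$ steps in total after starting. If it starts at time $t$, its *slot* is $\lfloor2t/L\rfloor$.

**Observation 4.** *Consider $m$ copies of a route with at most $r$ vertices, each of capacity at most $c$, in a smooth schedule of makespan $T$. If $L\ge4rcT/m$, then the punctual copies have at least $m/L$ different slots.*

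*Proof.* By (S3), the copies wait at most $rcT\le mL/4$ steps altogether. So at least $m/2$ of them are punctual. By (S1), at most $L/2$ copies have the same slot. ∎

We now distribute the edges of $H$ over the columns. Choose a prime $q$ with $n^2\le q\le2n^2$ and a surjection $g\colon\mathbb F_q\to E(H)$. Let $N=q^4$ and $M=N^2$. Write each $x\in[M]$ as $x=\alpha N+\beta$ with $\alpha\in\{0,\dots,N-1\}$ and $\beta\in[N]$. Identify each of these two ranges with $\mathbb F_q^4$ by a fixed bijection. The *label* of $x$ is the edge $g(\langle\alpha,\beta\rangle)$.

**Lemma 6.** *For every $s\in V(H)$, let $v_s\in\mathbb Z^2$, and let $S_s\subseteq\mathbb Z^2$ have size $\sigma\ge1$. Let $B$ be a finite set containing $S_s+xv_s$ for all $s$ and all $x\in[M]$. Suppose that*
$$(S_i+xv_i)\cap(S_j+xv_j)=\emptyset\quad\text{whenever $x$ has label }\{i,j\}.$$
*Then $\chi(H)\le2(1+\ln n)|B|/\sigma$.*

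*Proof.* We first recall a form of Lindsey's lemma. Let $I,J\subseteq\mathbb F_q^4$ and $\gamma\in\mathbb F_q$, and suppose that $\langle\alpha,\beta\rangle\ne\gamma$ on $I\times J$. With $\omega$ a primitive $q$th root of unity,
$$0=\sum_{a\in\mathbb F_q}\ \sum_{\alpha\in I,\,\beta\in J}\omega^{a(\langle\alpha,\beta\rangle-\gamma)}.$$
The term for $a=0$ is $|I||J|$. For $a\ne0$, the matrix $(\omega^{a\langle\alpha,\beta\rangle})$ has orthogonal rows of norm $\sqrt N$, so the term has absolute value at most $\sqrt{N|I||J|}$. Consequently,
$$\sqrt{|I||J|}\le q\sqrt N=q^3.\tag{2}$$

Fix an edge $\{i,j\}=g(\gamma)$. Let $v=v_i-v_j$ and $f_{ij}(x)=|(S_i+xv_i)\cap(S_j+xv_j)|$. For $z\in\mathbb Z^2$, define
$$I_z=\{\alpha:z\in S_i+\alpha Nv\},\qquad J_z=\{\beta:z\in S_j-\beta v\}.$$
By translation, $f_{ij}(\alpha N+\beta)$ is the number of points $z$ with $(\alpha,\beta)\in I_z\times J_z$. By assumption it is zero when $\langle\alpha,\beta\rangle=\gamma$. Thus (2) applies to $I_z,J_z$ for every $z$. Since $\sum_z|I_z|=\sum_z|J_z|=N\sigma$, the Cauchy–Schwarz inequality gives
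$$\sum_{x\in[M]}f_{ij}(x)=\sum_z|I_z||J_z|\le q^3\sum_z\sqrt{|I_z||J_z|}\le q^3N\sigma=\frac{M\sigma}{q}.$$

As $|E(H)|\le q/2$, some $x$ satisfies $\sum_{\{i,j\}\in E(H)}f_{ij}(x)\le\sigma/2$. Delete all points counted by this sum from all sets $S_s+xv_s$. Each set keeps at least $\sigma/2$ points, and the sets of adjacent vertices become disjoint. Observation 3 finishes the proof. ∎

#### 3.2.2 The network

**Construction 2.** Name the vertices of $H$ by the even numbers $2,4,\dots,2n$. Set
$$Z=4n^2(M+1),\quad L=32nZ,\quad W=LZ,\quad m=LZ^2,\quad Y=2nM.$$

*Curves.* For every *slope* $s\in[2n]$ and every *column* $x\in\{0,\dots,M+1\}$, we define a shift $\eta_s(x)$. Let $\eta_s(0)=\eta_s(M+1)=s/(16n)$. If $x\in[M]$ has label $\{i,j\}$ with $i<j$, let
$$\eta_s(x)=\begin{cases}0&\text{if }s\in\{i,i+1,j\},\\ 1/8&\text{for all other even }s,\\ -1/8&\text{for all other odd }s.\end{cases}$$
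Since $i$ and $j$ are even,
$$\sum_{i\le s\le j}\operatorname{sgn}\eta_s(x)=0.\tag{3}$$

For $b\in\mathbb Z$, the *curve* $(s,b)$ is the polygonal line through the points $(x,\ b+sx+\eta_s(x))$ for $x=0,\dots,M+1$, directed from left to right. It is *even* if $s$ is even. Each of its segments has gradient within $1/4$ of $s$. So curves of equal slope are disjoint. Curves of different slopes meet at most once, with the steeper one crossing from below. No two curves meet in column $0$ or $M+1$.

If $x$ has label $\{i,j\}$, then each integer point $(x,y)$ lies on exactly two even curves, of slopes $i$ and $j$. We call it a *conflict point*.

Wherever three or more even curves meet, take a small disk that avoids all other intersection points, all other curves, and the two outer columns. Within it, redraw the curves as $x$-monotone arcs that cross pairwise once, at distinct points. Now no three even curves meet.

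Let $G_0$ be the infinite plane graph whose vertices are the ends of the even curves and the crossings of two even curves. Its edges are the pieces of even curves between consecutive vertices. The odd curves serve only to define lengths.

*Lengths.* For a point $p$ and a slope $r\in[2n]$, let $h_r(p)=2b$ if $p$ lies on the curve $(r,b)$. Let $h_r(p)=2b+1$ if $p$ lies strictly between $(r,b)$ and $(r,b+1)$. An edge $pp'$ of $G_0$ has *length*
$$\ell(pp')=\sum_{r\in[2n]}|h_r(p)-h_r(p')|.$$
For a vertex $p$ on an even curve $R$, let $\lambda_R(p)$ be the length of $R$ from its source to $p$.

*Bridges.* At a conflict point of slopes $i<j$, the four edges appear in the cyclic order $\mathrm{out}_i,\mathrm{out}_j,\mathrm{in}_i,\mathrm{in}_j$. Split the point into two vertices joined by a new edge, which we call a *bridge*. Attach $\mathrm{in}_i,\mathrm{out}_j$ to one end and $\mathrm{in}_j,\mathrm{out}_i$ to the other. The graph stays planar, and the two curves traverse the bridge in opposite directions.

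*Traversal times.* We give each even curve $R$ a *clock value* at each of its vertices.

- On the bridge replacing $p$, the value is $W\lambda_R(p)$ at the end that $R$ reaches first and $W\lambda_R(p)+L$ at the other end.
- At any other crossing $p$, the value is $W\lambda_R(p)$ for the flatter and $W\lambda_R(p)+1$ for the steeper of the two even curves.
- At an end $p$ of $R$, the value is $W\lambda_R(p)$.

The traversal time of an edge of $R$ is the increase of the clock along it. Every bridge gets time $L$ from both of its curves, and every other edge lies on just one even curve.

*Routes.* Let $G$ be the union of the paths corresponding to the even curves $(s,b)$ with $b\in[Y]$. All edges are undirected and all capacities are one. The multiset $\mathcal P$ contains $m$ copies of each of these paths. ⋄

The graph $G$ is planar and has maximum degree four. Only polynomially many curves meet the retained ones, and all parameters are polynomial in $n$. So the construction takes polynomial time. Specifically, $M=O(n^{16})$, $Z=O(n^{18})$, and $m=32nZ^3=O(n^{55})$.

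Let $w_s=2\sum_{r\in[2n]}|s-r|$, and note that $w_s\le4n^2$.

**Lemma 7.** *Every edge of $G_0$ has length at least one. Moreover, every even curve $R$ of slope $s$ satisfies the following.*

*(i) $R$ has length $w_s(M+1)\le Z$.*

*(ii) Every walk in $G_0$ between the ends of $R$ that uses an edge outside $R$ is longer than $R$ by at least two.*

*(iii) If $R$ contains a conflict point $p$ in column $x$, then $\lambda_R(p)=w_sx+o_x$, where $o_x$ depends only on $x$.*

*Proof.* Each edge has an end at which it is crossed by an even curve that misses its other end. The corresponding coordinate $h_r$ differs at the two ends, so the edge has length at least one.

Along $R=(s,b)$, the coordinate $h_r$ is nondecreasing for $r<s$, constant for $r=s$, and nonincreasing for $r>s$. Hence, if $p_0$ is the source of $R$,
$$\lambda_R(p)=\sum_{r<s}\bigl(h_r(p)-h_r(p_0)\bigr)+\sum_{r>s}\bigl(h_r(p_0)-h_r(p)\bigr)=\|h(p)-h(p_0)\|_1.\tag{4}$$

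(i) We have $h_r(p_0)=2b+\operatorname{sgn}(s-r)$. At the sink, $h_r$ equals this value plus $2(s-r)(M+1)$. Now apply (4).

(ii) By (4), the coordinates $h_r$ with $r\ne s$ alone contribute at least the length of $R$ to the walk. An edge outside $R$ has an end outside $R$, because two curves meet at most once. So $h_s$ leaves the value $2b$ and returns to it, which contributes at least two more.

(iii) At $p=(x,b+sx)$, we have $h_r(p)=2b+2(s-r)x-\operatorname{sgn}\eta_r(x)$. By (4),
$$\lambda_R(p)=w_sx-(2n-1)-\sum_{r<s}\operatorname{sgn}\eta_r(x)+\sum_{r>s}\operatorname{sgn}\eta_r(x).$$
Let $\{i,j\}$ be the label of $x$, so that $s\in\{i,j\}$. By (3) and $\eta_i(x)=\eta_j(x)=0$, each of the two sums has the same value for $s=i$ as for $s=j$. ∎

**Lemma 8.** *All traversal times are positive. Every route has at most $2Z$ vertices, has total traversal time at most $m$, and is the unique fastest path between its ends.*

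*Proof.* An edge $e$ that is not a bridge has traversal time at least $W\ell(e)-L\ge(W-L)\ell(e)>0$.

Let $R$ be a route whose curve has length $\lambda\le Z$. Its total traversal time is $W\lambda\le m$. It has at most $M$ bridges and at most $\lambda$ other edges, and thus at most $2Z$ vertices.

Every bridge touching $R$ belongs to $R$. So any other path between the ends of $R$ uses an edge outside $R$ that is not a bridge. Contracting the bridges turns it into a walk of length at least $\lambda+2$, by Lemma 7(ii). Its traversal time is therefore at least $(W-L)(\lambda+2)$. This exceeds $W\lambda$, since $2W=2LZ>L(\lambda+2)$. ∎

**Lemma 9.** *The least makespan $T^*$ of a smooth schedule satisfies*
$$\frac{m\,\chi(H)}{16(1+\ln n)}\le T^*\le3m\,\chi(H).$$
*The lower bound remains valid if all capacities are raised to four.*

*Proof.* *Upper bound.* Take an optimal coloring of $H$, and use one round of $3m$ steps for each color. In that round, every retained curve whose slope has this color sends its copies at the steps $1,3,\dots,2m-1$ of the round, without waiting. By Lemma 8, they arrive within the round.

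Copies of one curve never conflict. The two curves on a bridge have adjacent slopes, so they run in different rounds. At any other crossing, the two clock values have different parities, because $W$ is even. Hence the schedule is smooth.

*Lower bound.* Consider a smooth schedule of makespan $T$ with capacities at most four. By (S1), we have $T\ge m$. If $T>nm$, there is nothing to prove, so assume $T\le nm$. For $s\in V(H)$, define
$$S_s=\{(b,a): b\in[Y]\text{ and a punctual copy of }(s,b)\text{ has slot }a\},\qquad v_s=(s,\,2Zw_s).$$
Observation 4 applies with $r=2Z$ and $c=4$, since $4\cdot2Z\cdot4\cdot n=L$. So $|S_s|\ge\sigma:=Ym/L$. Discard elements until $|S_s|=\sigma$.

We check the hypothesis of Lemma 6. Let $x$ have label $\{i,j\}$, and suppose that $S_i+xv_i$ meets $S_j+xv_j$. Then there are punctual copies of curves $(i,b)$ and $(j,b')$, with start times $t$ and $t'$, such that
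$$b+ix=b'+jx\qquad\text{and}\qquad\lfloor2t/L\rfloor+2Zw_ix=\lfloor2t'/L\rfloor+2Zw_jx.$$
By the first equation, the copies traverse the same bridge in column $x$, in opposite directions. By the second equation and $W=LZ$, the numbers $t+Ww_ix$ and $t'+Ww_jx$ differ by less than $L/2$.

By Lemma 7(iii), each copy departs on the bridge at its respective number plus $Wo_x$ plus the time it has waited so far. Both waiting times lie between $0$ and $L/2$. So the two departures are less than $L$ apart, contradicting (S2).

For $x\in[M]$, every point of $S_s+xv_s$ has its first coordinate in $[2Y]$. Its second coordinate lies between $0$ and $2T/L+8n^2ZM$. This allows at most $2T/L+2Z^2=2(T+m)/L\le4T/L$ values. So all these sets lie in a box $B$ with $|B|\le8YT/L$. Lemma 6 gives $\chi(H)\le16(1+\ln n)\,T/m$. ∎

*Proof of Theorem 2.* Apply Construction 2, and set the lifetime and all deadlines to $\tau=3m\lceil n^{0.01}\rceil=O(n^{55.01})$. By Lemma 8, the instance has the stated form.

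(i) If $\chi(H)\le n^{0.01}$, then $T^*\le\tau$ by Lemma 9, so $d^*=0$. If $\chi(H)\ge n^{0.99}$, then
$$\tau+d^*\ge T^*=\Omega\bigl(\tau\,n^{0.98}/\log n\bigr).$$
Since $\tau^{1/60}=O(n^{0.92})$, we get $d^*>\tau^{1+1/60}$ for large $n$. Now apply Fact 2.

(ii) Let $H$ be complete. Every vertex of $G$ lies on at most two retained curves, so $m\le C+D\le3m+1$. Lemma 9 gives $T^*=\Omega(mn/\log n)$, and $m=O(n^{55})$. ∎

By the last sentence of Lemma 9, Theorem 2 also holds when the capacity of each vertex equals its degree. This is the rule used for the street networks in [6].

### 3.3 On inconsistent routes

Finally, we show that Theorem 1 needs consistency.

**Theorem 3.** *Unless P = NP, no polynomial-time algorithm distinguishes $d^*=0$ from $d^*>\tau^{1+1/7}$ for arbitrary routes in undirected decaying graphs of pathwidth at most three.*

*Proof.* Let $H$ have $n$ vertices and edges $e_1,\dots,e_\mu$. Set $L=8n^4$ and $m=n^2L$. Create vertices $a_0,\dots,a_\mu$. Every $s\in V(H)$ gets a route from $a_0$ to $a_\mu$, defined between $a_{x-1}$ and $a_x$ as follows.

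For $e_x=\{i,j\}$, add an edge $u_xu'_x$ with traversal time $L$. Join both its ends to $a_{x-1}$ and to $a_x$ by edges with traversal time one. Route $i$ follows $a_{x-1},u_x,u'_x,a_x$, and route $j$ follows $a_{x-1},u'_x,u_x,a_x$. Every other route follows a private path of two edges with total time $L+2$.

Take $m$ copies of each route, and give all vertices capacity $n$. The graph has pathwidth at most three. Each route has at most $2n^2$ vertices and total traversal time at most $m$.

Sending one color class of $H$ in each round of $2m$ steps, with start times $1,\dots,m$ within the round, gives a smooth schedule of makespan at most $2m\chi(H)$.

Conversely, consider a smooth schedule of makespan $T\le nm$. By Observation 4, the punctual copies of each route have at least $m/L$ slots. There are at most $2T/L+1\le3T/L$ slots overall. Punctual copies of adjacent routes cannot have the same slot, as they would violate (S2) on their common edge. Observation 3 gives $T\ge m\chi(H)/(3(1+\ln n))$. This bound holds trivially if $T>nm$.

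Set the lifetime and all deadlines to $\tau=2m\lceil n^{0.01}\rceil=O(n^{6.01})$. Since $\tau^{1/7}=O(n^{0.86})$, the theorem follows from Fact 2 as before. ∎

*Remark.* If all traversal times are positive, then a factor of $O(\mathrm{OPT})$ is achievable for arbitrary graphs and routes. Insert the routes one by one without waiting. A route has at most $D$ vertices, and each of them is full at no more than $C$ time steps. Each of its connections $e$ excludes at most $2\theta(e)C$ further start times. So some start time in $[3CD]$ is free, and the makespan is at most $4CD$. Theorems 2 and 3 are thus best possible up to the value of the exponent.

## 4 Epilogue

For consistent routes and minor-closed classes, bounded treewidth marks the boundary between logarithmic approximability and polynomial inapproximability of the evacuation horizon, assuming P ≠ NP. Planarity, small degrees, and fastest routes together do not guarantee a schedule close to congestion plus dilation. An explanation of the good behavior observed on street networks in [6] must therefore use further structure.

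Several questions remain. We have not shown that the logarithmic factor in Theorem 1 is necessary, and a constant-factor approximation may exist. We did not optimize the exponent $1/60$, and the best ratio for fastest routes in planar graphs with positive traversal times lies between $\mathrm{OPT}^{1/60}$ and $O(\mathrm{OPT})$. Finally, one-way streets can make unique fastest routes inconsistent in our sense. It would be useful to know whether Theorem 1 extends to such routes.
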